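# A Direct Proof of Boundedness for Convex Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Q-learning approximates the optimal Q-function by solving a convex program built from a single trajectory. Lu, Mehta, Meyn and Neu showed that the constraint region of this program is bounded for all large time horizons, provided the covariance of the basis is full rank. This paper gives a short proof of their theorem, with no additional assumptions. (i) The proof sums the Bellman inequality along the trajectory and averages over three consecutive windows of time. It uses no compactness argument and no auxiliary lemma. (ii) It gives an explicit bound on every feasible parameter, and shows that the radius of the region is $o(N)$ in the horizon $N$. (iii) A two-state example shows that no bound $O(N^\gamma)$ with $\gamma<1$ holds in general.

## 1 Introduction

Q-learning with function approximation can diverge, even when the function class is linear [1]. Convex Q-learning [4] replaces the usual recursion by a convex program, derived from Manne's linear programming approach to optimal control [8]. The question of stability then becomes a question of geometry: do the observations supply enough constraints to confine the parameter to a bounded set? The main theorem of Lu, Mehta, Meyn and Neu [5, Thm. 2.2] says that they do, under a rank condition on the covariance of the basis.

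The setting of [5] is the deterministic control system

$$
x(k+1)=\mathrm F(x(k),u(k)),\qquad k\ge 0, \tag{1}
$$

with states in a closed set $\mathsf X\subset\mathbb R^n$ and inputs $u(k)\in\mathsf U(x(k))\subset\mathsf U$, where $\mathsf U$ is finite. Write $z(k)=(x(k),u(k))$. The cost function $c$ is non-negative, and vanishes at an equilibrium pair $z^e$. The optimal Q-function for the total cost criterion is approximated within the linear family

$$
Q^\theta(z)=\theta^{\intercal}\psi(z),\qquad \theta\in\mathbb R^d,
$$

where $\psi(z^e)=0$. With $\underline Q^\theta(x):=\min_{u\in\mathsf U(x)}Q^\theta(x,u)$, the temporal difference is

$$
\mathcal D^\circ_{k+1}(\theta):=-Q^\theta(z(k))+c(z(k))+\underline Q^\theta(x(k+1)). \tag{2}
$$

The algorithm requires the negative part of (2) to be small on average.

The results are organized as follows.

**(i)** Theorem 2.1 is the boundedness theorem of [5], with an explicit bound added. The idea of the proof is that feasibility limits how far $Q^\theta(z(k))$ can fall. The rank condition forces this sequence to depart from its mean by an amount proportional to $\|\theta\|$. If it is high, it must fall later; if it is low, it must have fallen earlier. In either case $\|\theta\|$ is bounded.

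**(ii)** Proposition 2.2 describes how the bound depends on the time horizon.

**(iii)** Section 3 contains an example in which the constraint region is computed exactly.

**Earlier work.** The proof in [5] is by contraposition, in three steps:

1. An unbounded sequence of feasible parameters is normalized, and a convergent subsequence is extracted. Its limit $\check\theta$ makes $Q^{\check\theta}(z(k))$ non-decreasing up to the given horizon [5, Lemma 2.3].
2. One passes from a direction for each horizon to a single direction for all horizons.
3. Summability of the increments, followed by two successive averaging limits, shows that the covariance annihilates this direction [5, Lemma 2.4].

As written, the second step appeals to monotonicity of the constraint regions in $N$, which can fail when the tolerance is positive (see Section 3). The third uses boundedness of the trajectory, which is not a hypothesis of the theorem. Both points can be repaired. A second compactness argument supplies the common direction, and a monotone sequence with convergent averages is bounded. The proof given here works with one feasible parameter throughout, so that none of the three steps is needed.

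Boundedness is also established for continuous time models in [6] and for Markov decision processes in [7]. The sufficient condition there is that the basis is not confined to a half space, which excludes non-negative bases. In [2, 9], linear programming duality is used to identify the objectives for which a sampled program has finite value; both papers quote the theorem of [5] without reproving it. We know of no proof of that theorem other than the original.

Two ingredients below are borrowed. Bounding $\underline Q^\theta(x(k))$ by $Q^\theta(z(k))$ and telescoping is standard in dynamic programming, and is also done in [5]. Trapping a sequence between an earlier average and a later average is the classical device behind the one-sided Tauberian theorems of Landau and Schmidt for Cesàro means; see [3] for that theory. The contribution is the observation that this device proves the theorem directly. No result from these sources is used in the proofs.

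## 2 Convex Q-learning

Fix a tolerance $\mathrm{Tol}\ge0$, and write $[s]_-=\max\{0,-s\}$. Given the data $\{z(k):0\le k\le N\}$, convex Q-learning minimizes a convex objective over the constraint region

$$
\Theta_N:=\Big\{\theta\in\mathbb R^d:\ \frac1N\sum_{k=0}^{N-1}[\mathcal D^\circ_{k+1}(\theta)]_-\le \mathrm{Tol}\Big\}. \tag{3}
$$

The objective plays no part in what follows.

### 2.1 Exploration and constraint geometry

Write $c_{(k)}=c(z(k))$ and $\psi_{(k)}=\psi(z(k))$. As in [5], we assume existence of the limits

$$
\bar\psi:=\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\psi_{(k)},
\qquad
R^\psi:=\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\psi_{(k)}\psi_{(k)}^{\intercal},
$$

and set $\Sigma^\psi:=R^\psi-\bar\psi\bar\psi^{\intercal}$ and $\tilde\psi_{(k)}:=\psi_{(k)}-\bar\psi$. The running averages of $\tilde\psi_{(k)}$ and of $\tilde\psi_{(k)}\tilde\psi_{(k)}^{\intercal}$ then converge to $0$ and $\Sigma^\psi$, from any starting time. In particular, $\Sigma^\psi$ is positive definite whenever it is full rank.

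A *window* is a non-empty finite interval of non-negative integers, and $\langle\,\cdot\,\rangle_W$ denotes the average of a sequence over the window $W$. Norms are Euclidean, and matrices are compared as quadratic forms.

**Theorem 2.1.** *The region $\Theta_N$ contains $\theta=0$ for every $N\ge 1$. If $\Sigma^\psi$ is full rank, then $\Theta_N$ is bounded for all sufficiently large $N$. More precisely, if $\delta>0$ satisfies $\Sigma^\psi>4\delta^2I$, then there is an integer $N_0$ such that*

$$
\delta\|\theta\|\ \le\ b_N:=N\,\mathrm{Tol}+\sum_{k=0}^{N_0-1}c_{(k)}
\qquad\text{for all } N\ge N_0,\ \theta\in\Theta_N. \tag{4}
$$

**Proof.** The origin is feasible because $\mathcal D^\circ_{k+1}(0)=c_{(k)}\ge0$.

Since the running averages converge from any starting time, we can choose, one after another, three consecutive windows $W_1,W_2,W_3$, beginning at time $0$ and long enough that

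$$
\|\langle\tilde\psi\rangle_{W_1}\|\le\delta,\qquad
\langle\tilde\psi\tilde\psi^{\intercal}\rangle_{W_2}\ge4\delta^2I,\qquad
\|\langle\tilde\psi\rangle_{W_3}\|\le\delta. \tag{5}
$$

Let $N_0$ be their total length. Take $N\ge N_0$ and $\theta\in\Theta_N$, and put $y_k=\theta^{\intercal}\tilde\psi_{(k)}$. From (2) and $\underline Q^\theta(x(k+1))\le Q^\theta(z(k+1))$,

$$
y_k-y_{k+1}=Q^\theta(z(k))-Q^\theta(z(k+1))\le c_{(k)}+[\mathcal D^\circ_{k+1}(\theta)]_- . \tag{6}
$$

The right-hand sides are non-negative, and by (3) their sum over $0\le k<N_0$ is at most $b_N$. Telescoping therefore gives

$$
y_i-b_N\ \le\ y_k\ \le\ y_j+b_N,\qquad i\in W_1,\ k\in W_2,\ j\in W_3.
$$

Average over $i$ and $j$. By the first and third bounds in (5), $|y_k|\le\delta\|\theta\|+b_N$ for every $k\in W_2$. The second bound in (5) now gives

$$
2\delta\|\theta\|\ \le\ \langle y^2\rangle_{W_2}^{1/2}\ \le\ \delta\|\theta\|+b_N,
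$$

which is (4). $\square$

The proof places no bound on the trajectory, the basis or the cost. The two limits are used only to find the windows, and the centering vector cancels in (6). Hence (4) also holds for any finite data record that satisfies (5), with any fixed vector in place of $\bar\psi$.

### 2.2 Dependence on the horizon

Denote $r_N:=\sup\{\|\theta\|:\theta\in\Theta_N\}$. When $\mathrm{Tol}=0$, the bound (4) does not depend on $N$. When $\mathrm{Tol}>0$ it grows linearly, because the whole allowance $N\,\mathrm{Tol}$ is charged to one triple of windows. Sharing the allowance among many triples gives the following improvement, whose proof is in the Appendix.

**Proposition 2.2.** *Suppose that $\Sigma^\psi>4\delta^2I$ with $\delta>0$, and fix $\mathrm{Tol}\ge0$.*

*(i) We have $r_N/N\to0$ as $N\to\infty$.*

*(ii) Suppose in addition that, for some $T$, every window of length $T$ contains three consecutive windows satisfying (5). Then*

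$$
\limsup_{N\to\infty}r_N\le\frac T\delta\,(\mathrm{Tol}+\bar c),
\qquad\text{where }\ \bar c:=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}c_{(k)}.
$$

## 3 Example

Take $\mathsf X=\mathsf U=\{0,1\}$ and $\mathrm F(x,u)=u$, with $z^e=(0,0)$, cost $c(x,u)=x+u$, and scalar basis $\psi(x,u)=x$. Let $\mathrm{Tol}>0$.

The temporal difference equals $1+\theta$ on a transition $0\to1$, equals $1-\theta$ on a transition $1\to0$, and is non-negative otherwise. Let $s_N^+$ and $s_N^-$ count these two kinds of transition, respectively, among the first $N$. The constraint in (3) reads

$$
s_N^+[1+\theta]_-+s_N^-[1-\theta]_-\le N\,\mathrm{Tol}.
$$

Once both counts are positive, this gives

$$
\Theta_N=\Big[-1-\frac{N\,\mathrm{Tol}}{s_N^+},\ \ 1+\frac{N\,\mathrm{Tol}}{s_N^-}\Big]. \tag{7}
$$

Fix an integer $p\ge0$. Choose the input so that, for $j=1,2,\dots$ in turn, the state spends $j^p$ steps at $0$ and then $j^p$ steps at $1$. The first $J$ cycles take time asymptotic to $2J^{p+1}/(p+1)$, of which the last cycle is a vanishing fraction. It follows that $\bar\psi=R^\psi=1/2$ and $\Sigma^\psi=1/4$ for every $p$, and that both counts $s_N^\pm$ are of order $N^{1/(p+1)}$.

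**Slow exploration.** By (7), $r_N$ is of order $N^{p/(p+1)}$. Since $p$ is arbitrary, Proposition 2.2 (i) cannot be improved to $r_N=O(N^\gamma)$ for any fixed $\gamma<1$. In particular, the rank condition alone does not give a bound that is uniform in $N$.

**The regions need not be nested.** For $p=0$ we have $s_N^-=\lfloor N/2\rfloor$. The right endpoint in (7) equals $1+2\,\mathrm{Tol}$ for even $N$, and is strictly larger for odd $N\ge3$. Thus $\Theta_N$ is neither eventually increasing nor eventually decreasing.

## 4 Conclusion and Future Work

Boundedness in convex Q-learning follows from one telescoping sum and three averages. The same argument bounds the size of the constraint region. The example shows that, with positive tolerance, this size depends on the speed of exploration as well as on the covariance.

As in [5], there is no a priori estimate of $N_0$. None is possible from existence of the limits alone, since the trajectory may rest at $z^e$ for an arbitrarily long initial period. Can the training input be designed so that (5) holds with short windows? An answer would bear on the finite-sample concerns raised in [2, 9].

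## A Appendix

### A.1 Proof of Proposition 2.2

Call a window $V$ *exciting* if it contains three consecutive windows satisfying (5). Applied to these three windows, the proof of Theorem 2.1 sums (6) only over indices in $V$. It therefore shows that

$$
\delta\|\theta\|\le\sum_{k\in V}\big(c_{(k)}+[\mathcal D^\circ_{k+1}(\theta)]_-\big)
\qquad\text{for every }\theta\in\mathbb R^d .
$$

Suppose that $\{0,\dots,m-1\}$ contains $L\ge1$ disjoint exciting windows. Adding the corresponding inequalities and applying (3) gives

$$
L\,\delta\, r_N\le N\,\mathrm{Tol}+\sum_{k=0}^{m-1}c_{(k)},\qquad N\ge m. \tag{8}
$$

(i) The windows in (5) can be chosen to begin at any time. Hence for each $L$ there is an $m$ for which (8) holds. Dividing by $N$ gives $\limsup_N r_N/N\le\mathrm{Tol}/(L\delta)$, and $L$ is arbitrary.

(ii) For $N\ge T$, apply (8) with $m=N$ and $L=\lfloor N/T\rfloor$. Divide by $L\delta$ and let $N\to\infty$, using $N/L\to T$. $\square$
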